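# HAAR APPROXIMATION AND THE BIAS OF HISTOGRAMS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le p<\infty$, the best constant in the $L^p$ Jackson inequality for dyadic Fourier–Haar sums on the $d$-dimensional cube is found for all dimensions $d$ and all levels $m$, up to factors depending on $p$ only. For $p\ge2$ its order is $d^{1/4}+(d/2^m)^{1/2}$. The same constant governs the bias of the histogram.

## 1. Introduction

Let $Q=I^d$, $I=[0,1]$, and let $Q_m$ be the partition of $Q$ into dyadic cubes of side $2^{-m}$. Replacing $f$ on each of these cubes by its mean value gives the Fourier–Haar sum $P_mf$. For $1\le p<\infty$ put

$$\omega_p(f;\delta)=\sup_{|h|_\infty\le\delta}\|\Delta_hf\|_{L^p(Q(h))},$$

where $\Delta_hf(x)=f(x+h)-f(x)$ and $Q(h)=\{x\in Q:x+h\in Q\}$. In his study of histograms Ciesielski [8, Proposition 2.14] proved that

$$\|f-P_mf\|_p\le 2^{d/p}\,\omega_p(f;2^{-m}).\tag{1.1}$$

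Denote by $K_p(d,m)$ the least number which can replace $2^{d/p}$ here for all real $f\in L^p(Q)$. How does it grow with $d$, and does the growth disappear when the partition is fine enough?

We show that it does not disappear, and we find its exact order. Up to factors depending on $p$ only,

$$K_p(d,m)\asymp d^{1/4}+\Big(\frac d{2^m}\Big)^{1/2}\qquad\text{for }2\le p<\infty,\tag{1.2}$$

$$K_p(d,m)\asymp d^{1/(p+2)}+\Big(\frac{d}{2^m+2^{m(1-p)}\log d}\Big)^{1/p}\qquad\text{for }1\le p<2\tag{1.3}$$

(Theorem 5.6). In particular, for $p<2$ and $d\ge2$ the best constant in (1.1) valid for all $m$ has order $d^{1/p}(\log d)^{-1/p^2}$. For $p\ge2$ it has order $\sqrt{1+d/p}$, and this holds with absolute constants (Theorem 6.2).

For $d=1$ inequalities like (1.1) go back to Ul'yanov [14]. Sharp constants for Haar approximation of periodic functions are studied in [1], and the growth with $d$ of Whitney constants in the uniform norm in [6]. Changing one variable at a time gives $K_p(d,m)\le2^{1/p}d$; see Zhang, Shen and Xu [16]. The standard martingale argument improves this to $C_pd^{1/\min(p,2)}$. We know of no better upper estimate, and of no lower estimate growing with $d$. The logarithm in (1.3) has the same origin as that in the theorem of Kahn, Kalai and Linial [10].

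## 2. Preliminaries

Throughout, $N=2^m$ and $s=\min(p,2)$. The letters $C,c$ denote positive numbers depending on $p$ only, and $|B|$ is the cardinality of a finite set $B$. Since $\omega_p(f;\delta)\le2\|f\|_p$, any $f\ne0$ with $P_mf=0$ gives the first of the inequalities

$$\tfrac12\le K_p(d,m)\le2^{d/p}.\tag{2.1}$$

Thus in proving (1.2) and (1.3) we may take $d$ large. We shall use the elementary estimates

$$\omega_p(f;k\delta)\le k\,\omega_p(f;\delta),\qquad k=1,2,\dots,\tag{2.2}$$

$$\big\||u|^p-|v|^p\big\|_1\le p\|u-v\|_p\big(\|u\|_p^{p-1}+\|v\|_p^{p-1}\big).\tag{2.3}$$

For martingale differences $D_1,\dots,D_M$ we have

$$\Big\|\sum D_k\Big\|_p^p\le CM^{p/s-1}\sum\|D_k\|_p^p.\tag{2.4}$$

This is trivial for $p=1$, and for $p>1$ it follows from Burkholder's square function inequality [7].

Let $0<t\le1$. A partition $\Pi$ of $I$ into intervals is called a *$t$-partition* if its *end intervals*, i.e. those containing $0$ or $1$, have lengths in $[t/2,t]$, and all the others have length $t$. Products of $d$ intervals of $\Pi$ are called *boxes*. For $B\subset\{1,\dots,d\}$ let $b_B(x)$ be the number of $i\in B$ for which $x_i$ lies in an end interval. To *resample* $x_i$ means to replace it by an independent uniform point of the same interval of $\Pi$. Let $x^B$ be obtained by resampling the coordinates in $B$, and put $P^Bf(x)=\mathrm Ef(x^B)$.

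**LEMMA 2.5.** *If $X$ is uniform on $Q$, then for every $t$-partition and every $B$*

$$\mathrm E\big[4^{-b_B(X)}|f(X)-f(X^B)|^p\big]\le2^p\omega_p(f;t/2)^p.$$

**Proof.** We use a variant of Steklov averaging. For $i\in B$ write $X_i=c_i+U_i$ and $X^B_i=c_i+U_i'$, where $c_i$ is the centre of the interval containing $X_i$. Let $Y_i$ be the point $c_i+U_i+U_i'$, reflected in $0$ or $1$ if it falls outside $I$. For $i\notin B$ let $Y_i=X_i$.

The pairs $(X,Y)$ and $(X^B,Y)$ have the same law, and $b_B(X)=b_B(X^B)$. Hence the left-hand side is at most $2^p\mathrm E[4^{-b_B(X)}|f(X)-f(Y)|^p]$.

Given $X=x$, the variables $Y_i-x_i$, $i\in B$, are independent and lie in $[-t/2,t/2]$. The density of $Y_i-x_i$ is at most $4/t$ if $x_i$ is in an end interval. Otherwise no reflection occurs and the density is $1/t$. So the last expectation does not exceed the mean of $\|\Delta_hf\|^p_{L^p(Q(h))}$ over $h\in[-t/2,t/2]^B$. ∎

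For periodic functions and the periodic modulus no reflection is needed, and the same proof gives (1.1) with constant $2$. All the growth in (1.2) and (1.3) is therefore caused by the boundary of $Q$.

**PROPOSITION 2.6.** *For every $t$-partition, every $A\subset\{1,\dots,d\}$ and every $b\ge1$,*

$$\int_{\{b_A\le b\}}|f-P^Af|^p\le Cb^{p/s}\omega_p(f;t/2)^p.$$

**Proof.** We may assume that $b$ is an integer. Fix a box $J$ on which $b_A\le b$. Let $D$ be the set of $i\in A$ for which the $i$-th side of $J$ is an end interval, and put $\varphi(B)=\int_J|f-P^Bf|^p$. If $B'\subset B$, then $f-P^{B'}f=(1-P^{B'})(f-P^Bf)$, so $\varphi(B')\le2^p\varphi(B)$.

Colour the elements of $A$ independently and uniformly with $M=8b$ colours, and let $B_1,\dots,B_M$ be the colour classes. The functions $P^{B_1\cup\dots\cup B_{k-1}}(f-P^{B_k}f)$, taken in reverse order, are martingale differences on $J$ with sum $f-P^Af$. By (2.4),

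$$\varphi(A)\le CM^{p/s}\,\mathrm E\varphi(B_1).$$

Now let $B$ contain each element of $A$ independently with probability $\varepsilon=1/(2b)$. Then

$$\mathrm E\,4^{-|B\cap D|}\varphi(B)=(1-3\varepsilon/4)^{|D|}\,\mathrm E\varphi(\tilde B)\ge\tfrac12\mathrm E\varphi(\tilde B),$$

where $\tilde B$ contains, independently, the elements of $D$ with probability $\varepsilon/(4-3\varepsilon)$ and the other elements of $A$ with probability $\varepsilon$. Both probabilities are at least $1/M$, so we can arrange that $B_1\subset\tilde B$. Consequently,

$$\varphi(A)\le Cb^{p/s}\,\mathrm E\int_J4^{-b_B}|f-P^Bf|^p.$$

The law of $B$ does not depend on $J$. Sum over $J$ and apply Jensen's inequality and Lemma 2.5. ∎

## 3. Cubes touching many faces

We show next that at least half of $\|f-P_mf\|_p^p$ comes from cubes which do not touch too many faces of $Q$. For $N\ge2$ let $\Lambda=\{1,\dots,N\}^d$, and for $z\in\Lambda$ let $b(z)$ be the number of $i$ with $z_i\in\{1,N\}$. The proof of the following lemma uses an antisymmetric flow, as is usual in estimating isoperimetric constants.

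**LEMMA 3.1.** *Let $\mu$ be a probability on $\Lambda$ such that*

$$\sum_{z,\,z+h\in\Lambda}|\mu(z+h)-\mu(z)|\le\eta\qquad\text{for each }h\in\{-1,0,1\}^d.$$

*Then $\mu\{b>C_0(1+d\eta^2+d/N)\}\le1/2$, where $C_0\ge1$ is an absolute constant.*

**Proof.** Fix $k\ge1$ and put $\varepsilon=2^{-k}$, $\sigma=1+2\sqrt{\varepsilon d}$. Let $h$ have independent coordinates, equal to $1,-1,0$ with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$. Let $\tau(u)=\max(-\sigma,\min(u,\sigma))$, and define

$$\Psi(z)=\sum_i\frac{(z_i-1)(N-z_i)}{N-1},\qquad\Phi(z,h)=\tau\big(\Psi(z+h)-\Psi(z)\big)$$

for $z,z+h\in\Lambda$. Put $\Phi=0$ otherwise. Since $\Phi(z+h,-h)=-\Phi(z,h)$ and the law of $h$ is symmetric,

$$\sum_z\mu(z)\mathrm E\Phi(z,h)=\frac12\mathrm E\sum_{z,\,z+h\in\Lambda}\big(\mu(z)-\mu(z+h)\big)\Phi(z,h)\le\frac{\sigma\eta}2.\tag{3.2}$$

Fix $z$, and let $G$ be the event $z+h\in\Lambda$. On $G$ we have

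$$\Psi(z+h)-\Psi(z)=S+\nu-\frac{|h|_1}{N-1},\qquad S=\sum_{1<z_i<N}h_i\frac{N+1-2z_i}{N-1},$$

where $\nu$ is the number of $i$ with $z_i\in\{1,N\}$ and $h_i\ne0$. The variable $S$ is symmetric and independent of $(G,\nu)$, and $\mathrm ES^2\le\varepsilon d$. Hence $\mathrm E\tau(S+j)\ge\mathrm E\tau(S)=0$ for $j\ge0$, and

$$\mathrm E\tau(S+1)=\mathrm E[\tau(S+1)-\tau(S)]\ge\Pr\{|S|\le\sigma-1\}\ge\tfrac34.$$

As $\tau$ has Lipschitz constant $1$, it follows that

$$\mathrm E\Phi(z,h)\ge\frac34\cdot\frac{b(z)\varepsilon}2(1-\varepsilon)^{b(z)-1}-\frac{\varepsilon d}{N-1}.\tag{3.3}$$

The first term is nonnegative. For $2^{k-1}<b(z)\le2^k$ it is at least $3/(16e)>1/15$. Such $z$ exist only if $\varepsilon d>1/2$, and then $\sigma\le4\sqrt{\varepsilon d}$. Thus (3.2) and (3.3) give

$$\mu\{2^{k-1}<b\le2^k\}\le30\Big(\eta\sqrt{d/2^k}+\frac d{2^kN}\Big).$$

It remains to sum over the $k$ with $2^k>C_0(1+d\eta^2+d/N)$. ∎

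**PROPOSITION 3.4.** *For $1\le p<\infty$ we have $K_p(d,m)\le C\big(d^{1/(s+2)}+(d/N)^{1/s}\big)$.*

**Proof.** For $N=1$ use Proposition 2.6 with $b=d$. Let $N\ge2$, $\|f-P_mf\|_p=1$ and $\omega=\omega_p(f;1/N)$. Index the cubes of $Q_m$ as $J_z$, $z\in\Lambda$, and put $e(z)=\|f-P_mf\|_{L^p(J_z)}$.

If $h\in\{-1,0,1\}^d$ and $z,z+h\in\Lambda$, then on $J_z$ the function $\Delta_{h/N}P_mf$ is the mean value of $\Delta_{h/N}f$. Therefore

$$|e(z+h)-e(z)|\le2\|\Delta_{h/N}f\|_{L^p(J_z)}.$$

By (2.3), the probability $\mu=e^p$ satisfies the hypothesis of Lemma 3.1 with $\eta=4p\omega$. Proposition 2.6, with $A=\{1,\dots,d\}$ and $t=1/N$, now yields

$$\tfrac12\le C(1+d\omega^2+d/N)^{p/s}\omega^p.$$

Either $\omega\ge d^{-1/(s+2)}$, or $d\omega^2\le d^{s/(s+2)}$. In both cases $1/\omega$ has the required bound. ∎

## 4. Coarse partitions in case $p<2$

For $N\le\log d$ the last result can be improved. Give $\{0,1\}^n$ the uniform measure and write $\oplus$ for addition mod $2$. Bonami's inequality [3] for Walsh coefficients reads

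$$\sum_S(q-1)^{|S|}|\hat G(S)|^2\le\|G\|_q^2,\qquad1<q<2.$$

The next lemma applies the argument of [10] to the functions $e^{iug}$. Other versions of that argument for real functions are in [13], [9] and [15].

**LEMMA 4.1.** *Let $1\le p<2$ and $n\ge8$. Let $\xi\in\{0,1\}^n$ have independent coordinates with mean $1/\log n$. If $g:\{0,1\}^n\to R$ has mean zero and $\gamma=\max_j\|g(\cdot\oplus e_j)-g\|_p$, then*

$$\|g\|_p^p\le C\,\mathrm E\|g(\cdot\oplus\xi)-g\|_p^p+Cn^{1-c}\gamma^p.$$

**Proof.** Put $q=(p+2)/2$. Choose $a=a(p)>0$ so small that $H=n(q-1)^{-a\log n}$ satisfies $H^{q/2}\le n^{1-c}$. For $u>0$ let $G=e^{iug}$ and $D_jG=\frac12(G-G(\cdot\oplus e_j))$. The Walsh coefficients of $D_jG$ are $\hat G(S)$ for $S\ni j$, and zero otherwise. Also $|D_jG|\le1$, whence $\|D_jG\|_q^q\le\|D_jG\|_p^p\le(u\gamma)^p$. Parseval's identity and Bonami's inequality give

$$\sum_{1\le|S|\le a\log n}|\hat G(S)|^2\le\min\big(1,H(u\gamma)^{2p/q}\big).$$

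On the other hand,

$$\mathrm E\|G(\cdot\oplus\xi)-G\|_2^2=2\sum_S\Big(1-\big(1-\tfrac2{\log n}\big)^{|S|}\Big)|\hat G(S)|^2\ge c\sum_{|S|>a\log n}|\hat G(S)|^2.$$

So for independent uniform $x,y$,

$$\mathrm E|G(x)-G(y)|^2\le C\,\mathrm E\|G(\cdot\oplus\xi)-G\|_2^2+2\min\big(1,H(u\gamma)^{2p/q}\big).$$

Integrate against $u^{-1-p}du$, using the classical formula $\int_0^\infty|e^{iuv}-1|^2u^{-1-p}du=c_p|v|^p$. The last term contributes $CH^{q/2}\gamma^p$. Finally, $\|g\|_p^p\le\mathrm E|g(x)-g(y)|^p$. ∎

**PROPOSITION 4.2.** *If $1\le p<2$ and $N\le\log d$, then $K_p(d,m)^p\le CN^{p-1}d/\log d$.*

**Proof.** We have $\|f-P_mf\|_p\le2\|f-P_0f\|_p$. So let $\int f=0$, $\|f\|_p=1$ and $\omega=\omega_p(f;1/N)$; we must show that $\omega^{-p}\le CN^{p-1}d/\log d$. We may assume that $d$ is large and that $\omega^p\le(\log d)/d$.

We write $\theta$ for any quantity bounded by $Cd^{-c}$. Powers of $\log d$ can be absorbed in $\theta$. In particular, $\omega_p(f;1)\le N\omega\le\theta$. Choose the integer $l\ge m$ with $\log d\le2^l<2\log d$.

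*Step 1.* For a $t$-partition with $2^{-l}\le t\le2/N$, for $k\ge d/\log d$ and for $|A|\le k$, we claim that

$$\|f-P^Af\|_p\le C(kt)^{1/p}\omega+\theta.\tag{4.3}$$

By (2.3), the density $F=|f|^p$ satisfies $\omega_1(F;1)\le\theta$, and so do its two-dimensional marginals $F_{ij}$. Inequality (1.1) in dimension $2$, with $m=0$, gives $\|F_{ij}-1\|_1\le\theta$. Let $\beta\le2t$ be the total length of the end intervals. Expanding the square, we get

$$\int(b_A-\beta|A|)^2F\le k+k^2\theta,\qquad\text{so}\qquad\int_{\{b_A>3kt\}}|f|^p\le t^{-2}(k^{-1}+\theta).$$

The last bound is again of the form $\theta$. The set $\{b_A>3kt\}$ is a union of boxes, so the integral of $|f-P^Af|^p$ over it is at most $2^p\theta$. On its complement use Proposition 2.6. This proves (4.3).

*Step 2.* As in [5], we pass to binary digits. For a measure-preserving map $\tau$ of $I$, let $\tau^A$ act as $\tau$ on the coordinates in $A$ and leave the others fixed. If $\tau$ maps each interval of the partition onto itself, then

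$$\|f\circ\tau^A-f\|_p\le2\|f-P^Af\|_p.\tag{4.4}$$

Let $\tau_j$ change the $j$-th binary digit. For $m<j\le l$ we can use (4.3) and (4.4) with the dyadic partition, $t=2^{1-j}$.

For $j\le m$ put $r=2^{m-j}$. The map $\tau_j$ exchanges the halves of each dyadic interval of length $2r/N$. Each half consists of $r$ pieces of length $1/N$, which we number starting from the middle. The exchange can be made in $2r-1$ rounds. In round $v$ we transpose the $a$-th left piece and the $a'$-th right piece whenever $a+a'=v+1$. At that moment these pieces occupy the adjacent places $r-a+a'$ and $r-a+a'+1$, and the parity of $r-a+a'$ is fixed within a round.

Each round therefore preserves the intervals of one of two $(2/N)$-partitions: that with knots at the even multiples of $1/N$, or that with knots at the odd multiples. So (4.3) and (4.4) apply to every round.

For $\xi\in\{0,1\}^{d\times l}$ let $x\oplus\xi$ arise by changing the $j$-th digit of $x_i$ whenever $\xi_{ij}=1$. Put $k=2d/\log d$. If each of the $l$ columns of $\xi$ has at most $k$ ones, the triangle inequality gives

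$$\begin{aligned}\|f(\cdot\oplus\xi)-f\|_p&\le C\Big(\sum_{1\le j\le m}2^{m-j}(k/N)^{1/p}+\sum_{j>m}(k2^{-j})^{1/p}\Big)\omega+\theta\\&\le CN^{1-1/p}k^{1/p}\omega+\theta.\end{aligned}\tag{4.5}$$

*Step 3.* Regard $g=P_lf$ as a function of $n=dl$ digits. Since $P_l$ is a contraction commuting with $\oplus\,\xi$, (4.5) holds for $g$ too. For the random $\xi$ of Lemma 4.1, Chebyshev's inequality shows that some column has more than $k$ ones with probability at most $l(\log d)/d\le\theta$. On this event we use $\|g(\cdot\oplus\xi)-g\|_p\le2$.

Moreover $\gamma\le2\omega_p(f;1)\le2N\omega$, so $n^{1-c}\gamma^p\le\theta$. Lemma 4.1 gives

$$\|g\|_p\le CN^{1-1/p}(d/\log d)^{1/p}\omega+\theta.$$

By (4.3) with $|A|=k=d$ and $t=2^{-l}$, the same bound holds for $\|f-g\|_p$. Since $\|f\|_p=1$ and $\theta\to0$ as $d\to\infty$, the assertion follows. ∎

## 5. Estimates from below

Put

$$L=\min\big(N,d^{2/(s+2)}\big),\qquad M=N/L,\qquad\kappa=(L/d)^{1/s}.$$

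Either $M=1$ or $\kappa=L^{-1/2}$. In the constructions below we dilate the cube to $Q=[0,M]^d$, so that the cubes of $Q_m$ have side $1/L$. This does not change $K_p(d,m)$. By (2.2) it suffices to estimate differences with $|h|_\infty\le1/(16L)$. Fix such an $h$ and write $\lambda=|h|_1$. Then $|h|_2^2\le\lambda/(16L)$.

We use a weight which spreads the mass equally over neighbourhoods of all $2^d$ vertices. On $[0,M]$ let

$$\psi(x)=\big(\min(x,M-x)-1\big)_+,\qquad\rho=Z^{-1}e^{-\psi},\qquad Z=\int_0^Me^{-\psi}\in[1,4].$$

Put $W(x)=\prod_j\rho(x_j)^{1/p}$. Since $\rho\ge1/4$ within distance $1$ of the endpoints,

$$\int_{Q(h)}W^p\le e^{-\lambda/4}.\tag{5.1}$$

Let $\Pr_*$ be the probability on $Q(h)$ with density proportional to $\bar\rho(x)=\prod_j\sqrt{\rho(x_j)\rho(x_j+h_j)}$, and let $\|\cdot\|_*$ be the norm of $L^{2p}(\Pr_*)$. Under $\Pr_*$ the coordinates are independent. Their densities are at most $2$, because $\rho\le1$ and the $j$-th factor of $\bar\rho$ has integral at least $e^{-|h_j|/2}(1-|h_j|)\ge1/2$.

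**LEMMA 5.2.** *For bounded measurable $\varphi$,*

$$\|\Delta_h(W\varphi)\|_{L^p(Q(h))}\le Ce^{-\lambda/(8p)}\big(\|\Delta_h\varphi\|_*+\kappa\sqrt\lambda\,\|\varphi\|_*\big).$$

*In particular, $\|\Delta_hW\|_{L^p(Q(h))}\le C\kappa$. The latter bound also holds for the product of $\rho(x_j)^{1/p}$ over any subset of the variables, the norm being taken in those variables.*

**Proof.** Let $S=\frac12\sum_j(\psi(x_j+h_j)-\psi(x_j))$. Then $W(x)^p=\bar\rho e^S$ and $W(x+h)^p=\bar\rho e^{-S}$, whence

$$|\Delta_h(W\varphi)|\le\bar\rho^{1/p}e^{|S|/p}\big(|\Delta_h\varphi|+2|S||\varphi|\big).$$

The map $x_j\mapsto M-h_j-x_j$ preserves $\Pr_*$ and changes the sign of the $j$-th term of $S$. So $S$ is a sum of independent symmetric variables bounded by $|h_j|/2$, and $\mathrm E_*e^{uS}\le\exp(u^2|h|_2^2/8)$. If $M=1$, then $S=0$. In either case,

$$\mathrm E_*e^{4|S|}\le2e^{\lambda/8},\qquad(\mathrm E_*|S|^{4p})^{1/(4p)}\le C\kappa\sqrt\lambda.$$

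By (5.1) for $\pm h$ and the Schwarz inequality, $\int_{Q(h)}\bar\rho\le e^{-\lambda/4}$. Hölder's inequality with exponents $4p,4p,2p$ gives the result. The argument is the same for a subset of the variables. ∎

Both examples are built from the Haar-type function

$$g=\chi_{[0,1/(4L))}-\chi_{[1/(4L),1/(2L))}.$$

**PROPOSITION 5.3.** *For $2\le p<\infty$ we have $K_p(d,m)\ge c(d/L)^{1/2}$.*

**Proof.** Let $\varphi(x)=\sum_jg(x_j)$ and $f=W\varphi$. As $\rho$ is constant on the support of $g$, we have $P_mf=0$ and

$$\|f\|_p^2\ge\int\varphi^2W^p=\frac d{2LZ}\ge\frac d{8L}.$$

Rosenthal's inequality [12] implies that a sum of independent centred variables bounded by $2$, with total variance $v$, has $L^{2p}$ norm at most $C(1+\sqrt v)$.

Under $\Pr_*$ the events $g(x_j+h_j)\ne g(x_j)$ are independent and have probabilities at most $6|h_j|$. Hence $\|\Delta_h\varphi\|_*\le C(1+\lambda)$.

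Next, the density of $x_j$ is constant on the support of $g$, apart from an interval of length at most $|h_j|$ where it vanishes. So $|\mathrm E_*g(x_j)|\le2|h_j|$, while $\mathrm E_*g(x_j)^2\le1/L$. Since $L\le d$, this gives $\|\varphi\|_*\le2\lambda+C\sqrt{d/L}$.

Now $\kappa=\sqrt{L/d}$, and Lemma 5.2 yields $\|\Delta_hf\|_{L^p(Q(h))}\le C$. ∎

For $p<2$ we make the summands almost disjointly supported, in the manner of the tribes of Ben-Or and Linial [2].

**PROPOSITION 5.4.** *For $1\le p<2$ we have $K_p(d,m)^p\ge cd/(L+L^{1-p}\log d)$.*

**Proof.** Let $d\ge128$, $w=[\log_2d]$, and

$$T_i=\{i+2^k\bmod d:0\le k<w\},\qquad T_i^+=T_i\cup\{i\}.$$

Then $i\notin T_i$, and each index lies in exactly $w$ of the sets $T_i$. The nonzero differences $2^k-2^{k'}$ are distinct mod $d$. Hence $|T_i\cap T_k|\le1$ and $|T_i^+\cap T_k^+|\le3$ for $i\ne k$.

Fix a Lipschitz function $u\ge0$ on the line, supported in $[1/4,3/8]$, with $\int u^2=1$. Define

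$$V_i=\prod_{j\in T_i}u(x_j)^{2/p},\qquad W_i=\prod_{j\notin T_i^+}\rho(x_j)^{1/p},\qquad f_i=g(x_i)V_iW_i,\qquad f=\sum_{i=1}^df_i.$$

Clearly $P_mf=0$ and $\|f_i\|_p^p=1/(2L)$.

Both $f_i$ and $\Delta_hf_i$ vanish outside the set $S_i=\{x:x_j\in[3/16,7/16]\text{ for }j\in T_i\}$. For $k\ne i$ the set $T_k\setminus T_i^+$ has at least $w-2$ elements. Since $\rho\le1$,

$$\int_{S_k}|f_i|^p\le4^{2-w}\|f_i\|_p^p\le64d^{-2}\|f_i\|_p^p,$$

and the same bound holds for $f_i(\cdot+h)$ on $S_k\cap Q(h)$. Integrating over the points which belong to exactly one $S_i$, we find $\|f\|_p^p\ge d/(4L)$. From the pointwise inequality

$$|\Delta_hf|^p\le\sum_i|\Delta_hf_i|^p\Big(1+\sum_{k\ne i}\chi_{S_k}\Big)$$

we also get

$$\|\Delta_hf\|^p_{L^p(Q(h))}\le C+\sum_i\|\Delta_hf_i\|^p_{L^p(Q(h))}.\tag{5.5}$$

We estimate the three factors of $f_i$, each in its own variables. On the line, $\|\Delta_{h_i}g\|_p^p\le C|h_i|$. For $U=V_i^{p/2}$ we have, on $R^w$,

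$$\|\Delta_hU\|_2^2=2-2\prod_{j\in T_i}\big(1-\tfrac12\|\Delta_{h_j}u\|_2^2\big)\le C\sum_{j\in T_i}h_j^2.$$

The inequality $|y^{2/p}-z^{2/p}|\le2|y-z|(y+z)^{2/p-1}$ for $y,z\ge0$, together with Hölder's inequality, then gives

$$\|\Delta_hV_i\|_p^p\le C\|\Delta_hU\|_2^p\le C\sum_{j\in T_i}|h_j|^p\le CL^{1-p}\sum_{j\in T_i}|h_j|.$$

To $W_i$ we apply Lemma 5.2 and the analogue of (5.1). With $\lambda_i=\sum_{j\notin T_i^+}|h_j|$, the result is

$$\|\Delta_hf_i\|^p_{L^p(Q(h))}\le\frac{C\kappa^p}L+Ce^{-\lambda_i/4}\Big(|h_i|+L^{-p}\sum_{j\in T_i}|h_j|\Big).$$

For $i\ne k$ we have $\lambda_i+\lambda_k\ge\lambda-3|h|_\infty\ge\lambda-1$. So $\lambda_i\ge(\lambda-1)/2$ for all $i$ with at most one exception. The exceptional term in (5.5) is at most $2^p/(2L)\le2$. As $\kappa^p=L/d$, we obtain

$$\|\Delta_hf\|^p_{L^p(Q(h))}\le C+C\lambda e^{-\lambda/8}(1+wL^{-p})\le C(1+L^{-p}\log d).$$

Comparison with $\|f\|_p^p\ge d/(4L)$ ends the proof. ∎

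The main result now follows.

**THEOREM 5.6.** *Let $1\le p<\infty$. For all $d\ge1$ and $m\ge0$, with constants depending on $p$ only,*

$$K_p(d,m)\asymp\begin{cases}d^{1/4}+(d/2^m)^{1/2}&\text{if }p\ge2,\\[4pt]d^{1/(p+2)}+\Big(\dfrac d{2^m+2^{m(1-p)}\log d}\Big)^{1/p}&\text{if }p<2.\end{cases}$$

**Proof.** For $p\ge2$ combine Propositions 3.4 and 5.3, noting that $d/L=\max(d/N,\sqrt d)$.

Let $p<2$. If $N>\log d$, then $N+N^{1-p}\log d\le2N$, and the upper estimate is Proposition 3.4. If $N\le\log d$, take the better of Propositions 3.4 and 4.2, using $\min(1/y,1/z)\le2/(y+z)$.

For the lower estimate, note that $L+L^{1-p}\log d\le Cd^{2/(p+2)}$. So Proposition 5.4 always gives the term $d^{1/(p+2)}$. If $L=N$, it gives the second term as well. If $L<N$, the second term is smaller than the first. ∎

The minimum over $m$ of $2^m+2^{m(1-p)}\log d$ has order $(\log d)^{1/p}$. Hence we get

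**COROLLARY 5.7.** *For $1\le p<2$ and $d\ge2$, with constants depending on $p$ only,*

$$\sup_mK_p(d,m)\asymp d^{1/p}(\log d)^{-1/p^2}.$$

## 6. Large exponents

The constant in (1.1) is a function of $d/p$. For $p\ge2$ we now find the right function. In this section $C$ and $c$ are absolute constants.

We need the following inequality of Boucheron, Bousquet, Lugosi and Massart [4, Theorem 2]. Let $Z$ be a bounded function of independent variables $X_1,\dots,X_d$, and let $Z_i$ arise by replacing $X_i$ with an independent copy. Then for $p\ge2$

$$\|(\mathrm EZ-Z)_+\|_p\le C\sqrt p\,\|V^{1/2}\|_p,\qquad V=\sum_i\mathrm E\big[(Z_i-Z)_+^2\mid X_1,\dots,X_d\big].\tag{6.1}$$

We apply it to a regularization of $f$. The functional defining it appears in [11], and here it plays the part of the sup-convolution familiar from concentration of measure.

**THEOREM 6.2.** *For $2\le p<\infty$ and $d\ge1$,*

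$$c\sqrt{1+d/p}\le K_p(d,0)\le\sup_mK_p(d,m)\le C\sqrt{1+d/p}.$$

**Proof.** By (2.1) we may assume $d\ge p$.

For the lower estimate take $f=\sum(x_i-\frac12)$. Then $\|\Delta_hf\|_{L^p(Q(h))}\le|h|_1e^{-|h|_1/p}\le p$. Form $[p]$ disjoint groups of $[d/[p]]$ summands. By the Paley–Zygmund inequality and symmetry, each group has sum at least $c\sqrt{d/p}$ with probability at least $c$. The remaining sum is nonnegative with probability at least $1/2$. Independence gives $\|f\|_p\ge c\sqrt{pd}$.

For the upper estimate we may take $f$ bounded and Borel. Write $\omega=\omega_p(f;1/N)$, and let resampling refer to the dyadic partition with $t=1/N$. Let $B$ contain each index independently with probability $\varepsilon=p/d$. For fixed $x$, the symbol $\mathrm E$ refers to $B$ and the resampling. Put

$$r(x)=\big(\mathrm E|f(x^B)-f(x)|^p\big)^{1/p},\qquad g(x)=\min_{a\in R}\Big\{a+2\big(\mathrm E(f(x^B)-a)_+^p\big)^{1/p}\Big\}.$$

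We have $\mathrm Ey^{|B|}\le e^{(y-1)p}$ for $y\ge1$, and $|B|^{p/2}\le p^{p/2}e^{|B|/2}$. Together with Lemma 2.5 and $b_B\le|B|$, this gives

$$\begin{gathered}\|r\|_p\le C\omega,\qquad\mathrm E|B|^{p/2}\le(Cp)^{p/2},\\\int_Q\mathrm E\,|B|^{p/2}|f(x^B)-f(x)|^p\,dx\le(C\sqrt p\,\omega)^p.\end{gathered}\tag{6.3}$$

The choice $a=f(x)$ shows that $g\le f+2r$. Also $g(x)\ge\mathrm Ef(x^B)\ge f(x)-r(x)$. Thus $\|f-g\|_p\le C\omega$.

Fix $x$ and a minimizing $a$. From $a+2(f(x)-r(x)-a)\le g(x)\le f(x)+2r(x)$ we get $f(x)-a\le4r(x)$. Hence

$$H:=(f(x^B)-a)_+\le|f(x^B)-f(x)|+4r(x).\tag{6.4}$$

Keeping this $a$, put $u(y)=\mathrm E(f(y^B)-a)_+^p$. Let $y$ be $x$ with its $i$-th coordinate resampled. The mean of $u(y)$ is $\mathrm E[H^p\mid i\in B]$. If $u(x)=0$, it follows that $g(y)\le g(x)$ almost surely. Otherwise we use the inequality $v^{1/p}-1\le\frac2p(v^{1/2}-1)$, valid for $v\ge1$ since $p\ge2$, to obtain

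$$(g(y)-g(x))_+^2\le4\big(u(y)^{1/p}-u(x)^{1/p}\big)_+^2\le16p^{-2}u(x)^{2/p-1}u(y).$$

Average over $y$ and sum over $i$. For the function $V$ corresponding to $g$, Hölder's inequality gives

$$V(x)\le\frac{16}{p^2\varepsilon}(\mathrm EH^p)^{2/p-1}\,\mathrm E\big[|B|H^p\big]\le\frac{16d}{p^3}\Big(\mathrm E\big[|B|^{p/2}H^p\big]\Big)^{2/p}.$$

By (6.3) and (6.4), $\|V^{1/2}\|_p\le C\sqrt d\,\omega/p$. Apply (6.1) to $g$ on each cube of $Q_m$ and add the $p$-th powers. The result is $\|(P_mg-g)_+\|_p\le C\sqrt{d/p}\,\omega$. Since $\|f-g\|_p\le C\omega$, a bound of the same form holds for $(P_mf-f)_+$. Repeating the argument for $-f$ completes the proof. ∎

## 7. Estimation of densities in $L^p$

Let $X_1,\dots,X_n$ be independent observations with a density $f$ on $Q$. The histogram $f_{m,n}$ takes on $J\in Q_m$ the value $2^{md}n^{-1}|\{j:X_j\in J\}|$.

**COROLLARY 7.1.** *For $1\le p\le2$ and every density $f\in L^p(Q)$,*

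$$\big(\mathrm E\|f-f_{m,n}\|_p^p\big)^{1/p}\le K_p(d,m)\,\omega_p(f;2^{-m})+(2^{md}/n)^{1/2}.$$

*For $1\le p<\infty$, the supremum over nonconstant bounded densities of*

$$\lim_{n\to\infty}\big(\mathrm E\|f-f_{m,n}\|_p^p\big)^{1/p}\big/\omega_p(f;2^{-m})$$

*equals $K_p(d,m)$, and so has the order given in Theorem 5.6.*

**Proof.** The variable $f_{m,n}(x)$ has mean $P_mf(x)$ and variance at most $2^{md}P_mf(x)/n$. Hence $\mathrm E\|f_{m,n}-P_mf\|_2^2\le2^{md}/n$, which gives the first assertion.

Since $0\le f_{m,n}\le2^{md}$, it also follows that the limit is $\|f-P_mf\|_p/\omega_p(f;2^{-m})$ for every finite $p$. This ratio does not change when a bounded function $f$ is replaced by $1+a(f-\int f)$, which is a density for small $a>0$. Bounded functions are dense in $L^p(Q)$, and the second assertion follows. ∎

**Examples.** 1. For the $L^1$ error the constant has order $d^{1/3}+d/(2^m+\log d)$. For large $d$ it is of order $d/\log d$ as long as $2^m\le\log d$. It then decreases like $d/2^m$, and from $2^m=d^{2/3}$ on it stays at order $d^{1/3}$.

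2. For fixed $1<p<2$ and large $d$ the constant is not monotone in $m$. It starts at order $(d/\log d)^{1/p}$ and grows by the factor $(\log d)^{(p-1)/p^2}$ until $2^m\asymp(\log d)^{1/p}$. It then falls to order $d^{1/(p+2)}$.
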